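\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\operatorname{par}}

\begin{document}

\title{On Shallow Cuttings for Shapes with Linear Union Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shallow cutting of $n$ shapes covers the points lying in at most $k$ shapes by cells, each of which meets at most $K$ shapes. In their work on geometric multi-cover, Chekuri, Clarkson and Har-Peled showed that $O(n/K)$ cells suffice for $2k<K\le n$, provided that the shapes have linear union complexity and their arrangements decompose efficiently into simple cells. We show that the decomposition assumption cannot be dropped, even if the cells may be arbitrary sets. For all $4\le k\le K$, we construct a family of $n$ parallelepipeds in $\R^3$, any $m$ of which have a union of complexity $O(m)$, that requires $\Omega((n/K)\log k/\log\log K)$ cells. Conversely, for convex polytopes in general position, in fixed dimension and with linear union complexity, $O((n/K)\log^3k)$ cells suffice if $Ck\le K\le n$, and $O((n/K)\log k)$ cells suffice if $k^C\le K\le n$, for a constant $C$. The lower bound is thus tight up to a factor $O(\log\log k)$ when $K$ is a sufficiently large fixed power of $k$.
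\end{abstract}

\section{Introduction}

Let $\F$ be a family of $n$ shapes in $\R^d$. The \emph{depth} of a point is the number of shapes that contain it. A \emph{$(k,K)$-cutting} of $\F$ is a collection of subsets of $\R^d$, called \emph{cells}, such that every point of depth at most $k$ lies in a cell and every cell meets at most $K$ shapes. Such a shallow cutting splits a problem about the shallow points into subproblems on $K$ shapes each. If every shape contains a shallow point then $n/K$ cells are necessary, and one hopes for $O(n/K)$. Cells are usually required to have constant descriptive complexity. We impose no such requirement, which makes lower bounds stronger.

Matou\v{s}ek \cite{M92} introduced shallow cuttings for halfspaces, and Agarwal, Efrat and Sharir \cite{AES99} extended them to algebraic surfaces in three dimensions. Chekuri, Clarkson and Har-Peled \cite{CCH12} used them to round the linear program for geometric multi-cover. Their general version \cite[Theorem~5.1]{CCH12} bounds the number of cells in terms of the union complexity. In particular, if the union of any $m$ shapes has complexity $O(m)$, it gives a $(k,K)$-cutting with $O(n/K)$ cells for $2k<K\le n$. Shallow cuttings for shapes of low union complexity have since been applied to incidence problems as well \cite{CH23}.

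That theorem makes a further assumption: faces of an arrangement must split into simple cells, in number proportional to their vertices. For planar shapes of constant complexity, trapezoids do this. In three dimensions the assumption is a real restriction, and unit cubes already need a separate argument \cite[Section~5.2]{CCH12}; see also \cite{ASS21}.

Later work removed decompositions from the neighboring results. A linear bound on the number of shallow cells in every subarrangement is by itself enough for small nets and weighted set cover \cite{V10,CGKS12}, for weighted multi-cover \cite{BP12}, and for shallow packings \cite{M16}. For semialgebraic set systems it also gives small families of inner approximations to the sets \cite{DGJM19}. Outer approximations, or containers, were studied in \cite{BKMS21,DGM22}. It is natural to ask whether the shallow cutting theorem can be freed from decompositions in the same way.

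The lower bounds we know of do not answer this question. Chazelle's construction \cite{C84} shows that the complement of $n$ disjoint convex bodies may need $\Omega(n^2)$ convex pieces. However, disjoint shapes have a $(k,K)$-cutting with $\lceil n/K\rceil$ unrestricted cells. The bounds of Afshani and Chan \cite{AC09} and of Mulzer and Werner \cite{MW12} concern the crossing number of shallow partitions, in settings where optimal shallow cuttings do exist. We are not aware of an earlier superlinear lower bound for unrestricted cells under linear union complexity.

\paragraph{Our results.}
We show that the answer is negative, and that the loss is polylogarithmic in $k$.
\begin{itemize}
\item For all $4\le k\le K$, there is a family of $n$ parallelepipeds in $\R^3$, in general position and with linear union complexity, for which every $(k,K)$-cutting has
\[
\Omega\Bigl(\frac nK\cdot\frac{\log k}{\log\log K}\Bigr)
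\]
cells (Theorem~\ref{thm:lower}).

\item Every family of $n$ convex polytopes in $\R^d$, in general position and with linear union complexity, has a $(k,K)$-cutting with $O((n/K)\log^3k)$ cells if $Ck\le K\le n$, and one with $O((n/K)\log k)$ cells if $k^C\le K\le n$ (Corollary~\ref{cor:poly}). Here $k\ge2$, and the constants depend on $d$ and on the constant in the union complexity.
\end{itemize}

The upper bounds hold for all set systems satisfying a sparsity condition. The two results match up to $O(\log\log k)$ when $K$ is a large fixed power of $k$. For $K=Ck$ they leave a gap between $\log k/\log\log k$ and $\log^3k$. The lower bound limits the cutting theorem of \cite{CCH12} and the clustering step built on it. It does not limit the approximation ratio for multi-cover, which is constant on our examples by \cite{BP12}.

The lower bound superimposes matchings at many scales, so that no choice of shapes exposes many of them at once. This plan is inspired by the dense graphs without regular subgraphs of Pyber, R\"odl and Szemer\'edi \cite{PRS95}. To get nearly logarithmically many scales, and to realize them by simple shapes, we use a tower of graphs resembling random lifts \cite{AL02}, in which adjacency is given by linear equations.

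\section{Preliminaries}

\subsection{Problem statement and notation}

We write $[t]=\{1,\dots,t\}$, and $\log$ is to base $2$. Polytopes are closed, bounded and full-dimensional. A family of convex polytopes in $\R^d$ is in \emph{general position} if any facets with a common point have linearly independent normals. A \emph{vertex} of their union is a boundary point of the union that lies on $d$ facets. For fixed $d$, the number of faces of the union is proportional to the number of vertices. The family has \emph{linear union complexity} if the union of any $m$ members has at most $c_0m$ vertices, for a constant $c_0$.

For a point $p$, let $\F_p$ be the set of shapes containing $p$. These sets form the \emph{dual set system}, with ground set $\F$.

\begin{defn}
A family of \emph{containers} for a collection of sets is a family such that each set of the collection is a subset of some container.
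\end{defn}

\begin{observation}\label{obs:cont}
$\F$ has a $(k,K)$-cutting with at most $s$ cells if and only if the sets $\F_p$ of size at most $k$ have a family of at most $s$ containers of size at most $K$.
\end{observation}

Indeed, a cell gives the container of all shapes that meet it, and a container $Q$ gives the cell $\{p\mid\F_p\subseteq Q\}$.

\subsection{Sparse set systems}

In a set system $(V,E)$, the \emph{trace} of $e\in E$ on $Y\subseteq V$ is $e\cap Y$.

\begin{defn}
For an integer $c\ge1$, a set system $(V,E)$ is \emph{$c$-sparse} if every $Y\subseteq V$ has at most $c|Y|$ distinct traces of size two.
\end{defn}

Discarding sets and taking traces both preserve this property. It is familiar from the study of Delaunay graphs of hypergraphs \cite{AKP21}. The sampling argument of Clarkson and Shor \cite{CS89} derives it from union complexity.

\begin{lemma}\label{lem:sparse}
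The dual set system of a family of convex polytopes in $\R^d$, in general position and with linear union complexity, is $c$-sparse for some $c=c(c_0,d)$.
\end{lemma}

\begin{proof}
Let $\{P,P'\}$ be a trace on a subfamily $Y$. Remove from $P\cap P'$ the interiors of the other members of $Y$. What remains is compact and nonempty. Its lexicographically smallest point lies on $d$ facets and in the interior of at most two members. Any such point is a vertex of the union of a uniformly random subset of $Y$ with probability at least $2^{-d-2}$. Hence there are at most $2^{d+2}c_0|Y|$ such points, and each accounts for at most $\binom{d+2}{2}$ pairs.
\end{proof}

\section{A lower bound for parallelepipeds in 3d}

This section is devoted to our main result.

\begin{theorem}\label{thm:lower}
For all integers $4\le k\le K$, there is a family of $n=K^{O(\log\log K)}$ parallelepipeds in general position in $\R^3$, with $n\ge K$, such that the union of any $m$ of them has $O(m)$ vertices, and every $(k,K)$-cutting has $\Omega((n/K)\log k/\log\log K)$ cells. All implied constants are absolute.
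\end{theorem}

\paragraph{Geometric intuition.}
Regard the third coordinate as time, so that a square moving at constant velocity sweeps a parallelepiped. The squares start in groups, and those in one group are concentric. As time passes, a group splits into smaller bundles, which split again, until only single squares remain. Between splits the squares of a bundle are nested, so only its largest square can appear on the boundary of the union.

After each round of splitting, most bundles collide with a bundle of the same size from another group. A cell containing the point of collision meets both bundles. We arrange that a cell can serve each of its shapes in only $O(1)$ rounds on average. The number of cells must then grow with the number of rounds.

The difficulty is to keep the number of collisions linear for \emph{every} subset of the squares. The groups pass through each other in a different direction in each round. We displace the bundles at random, so that the pairings seen in different directions are inconsistent with each other.

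\subsection{A tower of graphs}

Fix
\[
N=\lceil60\ln K\rceil\ge80,\qquad H=N^{10},\qquad b=N^{13}.
\]
We define graphs $G_0,\dots,G_N$ whose edges have colors in $[N]$. The nodes of $G_\ell$ are said to be at \emph{level} $\ell$. The graph $G_0$ is the hypercube $\{0,1\}^N$, where an edge that changes coordinate $i$ has color $i$.

Given $G_\ell$, we assign to each node $\alpha$ a \emph{slope} $v(\alpha)\in[H]$, to be chosen below. The nodes of $G_{\ell+1}$ are the pairs $(\alpha,h)$ with $h\in[b]$, and $\alpha$ is the \emph{parent} of $(\alpha,h)$. We join $(\alpha,h)$ and $(\alpha',h')$ by an edge of color $i$ if $\alpha\alpha'$ is an edge of color $i$ and
\begin{equation}\label{eq:edge}
h+i\,v(\alpha)=h'+i\,v(\alpha').
\end{equation}
Each node has at most one edge of each color. We write $\pa(Z)$ for the set of parents of the nodes in $Z$. The $n=2^Nb^N$ nodes at level $N$ are the \emph{leaves}, and they will correspond to the shapes. A node counts as its own ancestor.

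\begin{defn}
A \emph{contact} at level $i\in[N]$ is an edge of color $i$ in $G_i$. Its \emph{weight} is $b^{N-i}$, the number of leaves below either endpoint. It is a contact \emph{of} a set $S$ of leaves if each endpoint is an ancestor of some leaf in $S$.
\end{defn}

\begin{observation}\label{obs:weight}
The contacts at each level have total weight at least $n/4$.
\end{observation}

To see this, note that every edge gives rise to at least $b-NH=b(1-N^{-2})$ edges at the next level. So there are at least $2^{N-1}b^i(1-N^{-2})^i\ge2^Nb^i/4$ contacts at level $i$.

Two neighbors of a node determine the slope of its parent. For random slopes, few nodes should therefore have two neighbors in a given set. We prove this with the Lov\'asz local lemma, used as in nonrepetitive coloring \cite{AGHR02}. The lemma states that finitely many events can all be avoided if there are numbers $y_A\in[0,1)$ with $\Pr[A]\le y_A\prod(1-y_{A'})$ for every event $A$, the product being over the neighbors $A'$ of $A$ in a dependency graph \cite{AS16}.

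\begin{lemma}\label{lem:slopes}
The slopes at level $\ell$ can be chosen so that the following holds. Let $A$ and $B$ be disjoint sets of nodes at level $\ell+1$. If each node of $A$ has at least two neighbors in $B$ and no sibling in $A\cup B$, then $|A|\le14|B|$.
\end{lemma}

\begin{proof}
Choose the slopes independently and uniformly. A \emph{pattern} of size $s\ge1$ consists of:
\begin{itemize}
\item a set $X$ of $s$ nodes at level $\ell$;
\item a set $B$ of at most $s/13$ nodes at level $\ell+1$, with fewer than $N$ children of any one node, and with $\pa(B)\cap X=\emptyset$;
\item for each $\alpha\in X$, two members $(\beta,h)$ and $(\beta',h')$ of $B$ such that $\alpha\beta$ and $\alpha\beta'$ are edges of distinct colors $i$ and $i'$.
\end{itemize}
We also require that its \emph{support} $X\cup\pa(B)$ induce a connected subgraph of $G_\ell$. The pattern \emph{occurs} if, for every $\alpha\in X$,
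\begin{equation}\label{eq:pattern}
(i-i')\,v(\alpha)=\bigl(h+i\,v(\beta)\bigr)-\bigl(h'+i'v(\beta')\bigr).
\end{equation}
Conditioning on the slopes outside $X$ shows that this has probability at most $H^{-s}$.

We count the patterns of size $s$ whose support contains a given node. The support has at most $2s$ nodes, so it is the node set of a walk of $4s$ steps from the given node. There are at most $N^{4s}$ such walks. There are then at most $4^s$ choices for $X$, at most $2^s$ for the numbers of children that the other nodes have in $B$, and at most $b^{s/13}=N^s$ for the children themselves. Each $\alpha\in X$ has at most $N^4$ choices for its two members. The total is at most $(8N^9)^s$.

Give a pattern of size $s$ the number $y=(2/H)^s$. These numbers sum to at most $\sum_{s\ge1}(16/N)^s\le1/4$ over the patterns whose support contains a given node. Declare two patterns dependent if their supports meet. For a pattern of size $s$, the product in the local lemma is at least $(3/4)^{2s}\ge2^{-s}$, so the condition of that lemma holds. Fix slopes for which no pattern occurs.

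Now suppose that $A$ and $B$ are as in the statement, with $|A|>14|B|$. At most $|B|/N$ nodes have $N$ or more children in $B$. Delete their children from $B$, and delete from $A$ every node whose parent is adjacent to one of them. At most $|B|$ nodes leave $A$. The remaining sets $A'$ and $B'$ satisfy $|A'|>13|B'|$, and every node of $A'$ still has two neighbors in $B'$. Subtracting the two equations \eqref{eq:edge} gives \eqref{eq:pattern} for its parent. The inequality $|A'|>13|B'|$ persists in some connected component of the graph induced by $\pa(A')\cup\pa(B')$. This component yields a pattern that occurs, a contradiction.
\end{proof}

Fix such slopes at all levels, in increasing order of level, and let $D=1000$. A set $Z$ of nodes at one level is \emph{dense} if each of its nodes has at least $D$ neighbors in $Z$.

\begin{lemma}\label{lem:dense}
If $Z$ is a dense set at level $\ell\ge1$, then $|\pa(Z)|\le\frac{35}{36}|Z|$. If moreover $Z\ne\emptyset$, then $|Z|\ge e^{\ell/36}$.
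\end{lemma}

\begin{proof}
Let $A_0$ consist of the nodes of $Z$ with no sibling in $Z$. Form $B$ from $Z\setminus A_0$ by adding each node of $A_0$ independently with probability $1/100$. Let $A$ consist of the nodes of $A_0\setminus B$ with at least two neighbors in $B$. By considering two groups of $500$ neighbors, we see that a node of $A_0$ belongs to $A$ with probability at least $1-0.01-2e^{-5}>0.97$. Taking expectations in Lemma~\ref{lem:slopes},
\[
0.97\,|A_0|\le14\bigl(|Z\setminus A_0|+0.01\,|A_0|\bigr).
\]
Thus $|Z\setminus A_0|\ge|Z|/18$, and $|\pa(Z)|\le|Z|-|Z\setminus A_0|/2\le\frac{35}{36}|Z|$.

Taking parents maps edges to edges of the same color, so $\pa(Z)$ is dense too. Iterating gives $1\le(35/36)^\ell|Z|$ for nonempty $Z$, and the second claim follows.
\end{proof}

The next lemma provides both properties that we need. Part (i) will bound the union complexity, and part (ii) will bound what one cell can cover.

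\begin{lemma}\label{lem:contacts}
Let $S$ be a nonempty set of leaves.
\begin{enumerate}
\item[(i)] $S$ has at most $(D+18)|S|$ contacts.
\item[(ii)] Consider the contacts at levels $i>36\ln|S|$ for which all leaves below both endpoints are in $S$. Their total weight is at most $D|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_\ell$ be the set of ancestors of $S$ at level $\ell$, and put $Z_0=S_0$. For $\ell\ge1$, start with the nodes of $S_\ell$ whose parents are in $Z_{\ell-1}$. Repeatedly remove a node that has fewer than $D$ remaining neighbors, and record at this node the colors of the edges to those neighbors. What is left is a dense set $Z_\ell$, possibly empty. Call a contact of $S$ at level $i$ \emph{inner} if both endpoints are in $Z_i$, and \emph{outer} otherwise.

For an outer contact, consider the first level $\ell$ at which the ancestors of its endpoints are not both in $Z_\ell$. Both ancestors were present when the removals at level $\ell$ began. The one removed first recorded the color of the contact. We call the endpoint below it the \emph{owner} of the contact.

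Every leaf $x\in S$ lies below the owners of at most $D$ contacts. Indeed, the color of each such contact was recorded at the first ancestor of $x$ outside the sets $Z_\ell$, and a color determines at most one contact incident to an ancestor of $x$. In particular, there are at most $D|S|$ outer contacts.

The quantity $|Z|-|\pa(Z)|$ is monotone under inclusion. By Lemma~\ref{lem:dense},
\[
|Z_i|\le36\bigl(|Z_i|-|\pa(Z_i)|\bigr)\le36\bigl(|S_i|-|S_{i-1}|\bigr)
\qquad\text{for }i\ge1.
\]
The contacts at one level form a matching, so there are at most $\sum_{i\ge1}|Z_i|/2\le18|S|$ inner contacts. This proves (i).

For $i>36\ln|S|$, Lemma~\ref{lem:dense} gives $Z_i=\emptyset$. The contacts in (ii) are therefore outer. The weight of each is the number of leaves of $S$ below its owner, and these numbers sum to at most $D|S|$.
\end{proof}

\subsection{Realizing the tower by moving squares}

We write points of $\R^3$ as $(p,\tau)$, with $p\in\R^2$ and time $\tau$, and $\|\cdot\|$ denotes the maximum norm. For $i\in[N]$, put
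\[
M=100\,nb,\qquad\tau_i=M^{2i+1},\qquad\xi_i=(-i,1),\qquad f_i(p)=p_1+i\,p_2 .
\]
The kernel of $f_i$ is spanned by $\xi_i$.

\paragraph{Motion of the groups.}
The \emph{group} of a leaf is its ancestor $\sigma\in\{0,1\}^N$. Define
\[
g_\sigma(\tau)=\sum_{i=1}^N\sigma_i\,\mu_i\,(\tau-\tau_i)\,\xi_i .
\]
We choose $\mu_1,\dots,\mu_N>0$ so that $g_\sigma-g_{\sigma'}$ never vanishes when $\sigma$ and $\sigma'$ differ in two or more coordinates. This is possible because, with $\delta=\sigma-\sigma'$, the determinant of the two coefficient vectors $\sum_i\delta_i\mu_i\xi_i$ and $\sum_i\delta_i\mu_i\tau_i\xi_i$ equals
\[
\sum_{i<j}\delta_i\delta_j\,\mu_i\mu_j\,(\tau_j-\tau_i)(j-i),
\]
which is a nonzero polynomial in the $\mu_i$.

\paragraph{The shapes.}
Let $x$ be a leaf with ancestors $\alpha_0=\sigma$ and $\alpha_\ell=(\alpha_{\ell-1},h_\ell)$ for $\ell\in[N]$. Its \emph{digits} are $d_\ell(x)=(h_\ell,v(\alpha_{\ell-1}))\in[b]^2$. Put
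\[
u_x=\sum_{\ell=1}^NM^{-2\ell}d_\ell(x),\qquad\gamma_x(\tau)=R\,g_\sigma(\tau)+\tau u_x,
\]
where $R$ is sufficiently large in terms of all the other parameters. Give the leaves distinct radii $w_x\in\{1+j/n\mid j\in[n]\}$. The words \emph{larger} and \emph{smaller} will refer to these radii. The shape of $x$ is the parallelepiped
\[
P_x=\bigl\{(p,\tau)\bigm|-w_x\le\tau\le M^{2N+2},\ \|p-\gamma_x(\tau)\|\le w_x\bigr\}.
\]
Its \emph{left} and \emph{right} facets bound $p_1$, its \emph{front} and \emph{back} facets bound $p_2$, and its \emph{bottom} and \emph{top} facets bound $\tau$. To obtain general position, we change the constant in each of the $6n$ defining inequalities by a generic amount less than $1/(100n)$.

We use two facts about a pair of cross-sections at the same time, valid in either coordinate. If their ranges intersect, then their centers $\gamma_x(\tau)$ differ by at most $5$. If their centers differ by at most $1/(2n)$, then the range of the smaller lies in the interior of the range of the larger.

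For a node $\alpha$ at level $i\ge1$ and any leaf $x$ below it, let
\[
o(\alpha)=M\sum_{\ell=1}^iM^{2(i-\ell)}d_\ell(x)\in M\mathbb{Z}^2 .
\]
This does not depend on $x$, and it is different for different nodes of one group at level $i$. In the \emph{$i$th window} $|\tau-\tau_i|<1$ we have
\begin{equation}\label{eq:window}
\|\tau u_x-o(\alpha)\|\le\frac{2b}{M}+\frac{2b}{M^2}\le\frac1{25n}.
\end{equation}
So, during this window, the cross-sections of the shapes below $\alpha$ are strictly nested, and they are disjoint from all other shapes of their group.

\begin{lemma}\label{lem:collide}
\begin{enumerate}
\item[(i)] If a point lies in shapes of different groups, then for some $i$ it lies in the $i$th window, and all shapes containing it are below the endpoints of one contact at level $i$.
\item[(ii)] For every contact, there is a point that lies in exactly the shapes below its endpoints.
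\end{enumerate}
\end{lemma}

\begin{proof}
All shapes lie in a bounded time interval that does not depend on $R$. For large $R$, shapes of distinct groups $\sigma$ and $\sigma'$ can therefore meet only if $\sigma\sigma'$ is an edge of $G_0$, say of color $i$, and only in the $i$th window. As $G_0$ has no triangle, no point lies in shapes of three groups.

Suppose that $P_x$ and $P_{x'}$, from these two groups, meet. Let $\alpha$ and $\alpha'$ be the ancestors of $x$ and $x'$ at level $i$. Since $g_\sigma-g_{\sigma'}$ is a multiple of $\xi_i$, inequality \eqref{eq:window} gives
\[
|f_i(o(\alpha)-o(\alpha'))|\le6(N+1)<M.
\]
The left side is a multiple of $M$, so it is zero. The value of $f_i$ on a digit is an integer in $[2b]$. By uniqueness of expansions in base $M^2$, we get $f_i(d_\ell(x))=f_i(d_\ell(x'))$ for all $\ell\le i$. These are the equations \eqref{eq:edge}, so $\alpha\alpha'$ is a contact. Together with the disjointness noted after \eqref{eq:window}, this proves (i).

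Conversely, for a contact $\alpha\alpha'$ at level $i$, the vector $o(\alpha)-o(\alpha')$ is a multiple of $\xi_i$ that does not depend on $R$. For large $R$, there is thus a time $\tau$ in the $i$th window with $Rg_\sigma(\tau)+o(\alpha)=Rg_{\sigma'}(\tau)+o(\alpha')$. By \eqref{eq:window}, this point at this time lies in all shapes below $\alpha$ and $\alpha'$. By (i), it lies in no others.
\end{proof}

\begin{lemma}\label{lem:union}
For every set $S$ of leaves, $\bigcup_{x\in S}P_x$ has $O(|S|)$ vertices.
\end{lemma}

\begin{proof}
We consider only the shapes of $S$. A vertex that involves two groups belongs to a contact of $S$, by Lemma~\ref{lem:collide}. The shapes below each endpoint are strictly nested during the window, so only the largest one on each side can contribute a facet. There are thus $O(1)$ such vertices per contact, and $O(|S|)$ in total by Lemma~\ref{lem:contacts}(i).

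It remains to count the vertices formed within one group. Let $x\ne x'$ be in this group, let $\ell$ be the first level at which their ancestors differ, and write $u_x-u_{x'}=(\theta_1,\theta_2)$. Their $\ell$th digits differ in the first coordinate and agree in the second. Hence
\[
|\theta_1|\ge M^{-2\ell}/2,\qquad|\theta_2|\le2bM^{-2\ell-2}.
\]
If their $p_1$-ranges intersect at time $\tau$, then $|\tau|\le10M^{2\ell}$, and so $|\tau\theta_2|\le20b/M^2\le1/(2n)$. We conclude the following.
\begin{quote}
$(*)$ Whenever the $p_1$-ranges of two shapes of a group intersect, the $p_2$-range of the smaller lies in the interior of that of the larger.
\end{quote}

The bound on $|\tau|$ also shows that a top facet meets no other shape. For $|\tau|\le3$ the cross-sections are strictly nested, and larger shapes start earlier. So the bottom facet of the largest shape meets no other shape, and the other bottom facets are in its interior. A vertex on a top or bottom facet is therefore a corner of one shape. There are at most $8|S|$ of these.

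By general position, no point lies on three left or right facets. By $(*)$, no point lies on two front or back facets of the group. Every remaining vertex thus lies on one front or back facet and on two left or right facets, belonging to two shapes. We charge it to the left or right facet of the smaller of these two shapes.

Fix a left or right facet of $P_x$, and let $s(\tau)$ be its cross-section, a segment. For every larger $P_{x'}$ of the group, the segment starts in the interior of $P_{x'}$. Their relative motion is linear. By $(*)$, the segment stays in the interior until a time $\tau(x')$ at which it reaches a left or right facet of $P_{x'}$, and afterwards it is disjoint from $P_{x'}$. All vertices charged to our facet therefore lie on $s(\tau^*)$, where $\tau^*=\max_{x'}\tau(x')$.

Let $x'$ attain this maximum. The front and back facets of $P_x$ give at most two vertices on $s(\tau^*)$, and those of $P_{x'}$ give none. Any other shape of the group that meets $s(\tau^*)$ contains its $p_1$-coordinate in the interior of its $p_1$-range, by general position. The $p_2$-ranges of these shapes are strictly nested by $(*)$, so only the largest contributes, and it gives at most two vertices. Each facet is charged at most four times, which completes the count.
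\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $K\le n=(2N^{13})^N=K^{O(\log\log K)}$, and Lemma~\ref{lem:union} bounds the union complexity. Call a level $i\in[N]$ \emph{shallow} if $2b^{N-i}\le k$. Such a level satisfies $i\ge N-\ln K>36\ln K$. The number of shallow levels is
\[
L=1+\lfloor\log_b(k/2)\rfloor=\Omega(\log k/\log\log K).
\]

Consider a $(k,K)$-cutting. By Lemma~\ref{lem:collide}(ii), for each contact at a shallow level, some cell meets all the shapes below its endpoints. Assign the contact to this cell. Applying Lemma~\ref{lem:contacts}(ii) to the set of shapes that meet a cell, we see that the cell receives weight at most $DK$. The total weight is at least $nL/4$ by Observation~\ref{obs:weight}. Hence there are at least $nL/(4DK)$ cells.
\end{proof}

\section{Upper bounds for sparse set systems}

We now construct containers for a $c$-sparse set system $(V,E)$ with $|V|=n$. We discard the sets of size greater than $k$, where $k\ge2$. In this section, implied constants, including those in exponents, depend only on $c$. We bound the total size of the containers, and convert this into a bound on their number at the end.

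\subsection{Neighbors, sampling, and nets}

Two distinct elements are \emph{neighbors} if some set contains both. The estimates below are standard; see \cite{CS89,AKP21}.

\begin{lemma}\label{lem:basic}
Let $Y$ be a subset of the ground set of a $c$-sparse system, and let $t\ge1$.
\begin{enumerate}
\item[(i)] If all sets have size at most $t$, then $Y$ contains at most $4ct|Y|$ pairs of neighbors. Hence $Y$ can be ordered so that each element has at most $8ct$ later neighbors.
\item[(ii)] There are at most $|Y|(2t)^{O(1)}$ nonempty traces on $Y$ of size at most $t$.
\item[(iii)] Let $q:Y\to(0,1/2]$, and write $q(Z)=\sum_{z\in Z}q(z)$. Consider the triples $(x,y,z)$, repetitions allowed, that lie in a trace $Z$ on $Y$ with $q(Z)\le1$. The sum of $q(x)q(y)q(z)$ over these triples is $O(q(Y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sample each element of $Y$ with probability $1/(2t)$. A pair of neighbors is a trace on the sample with probability at least $1/(8t^2)$, and the expected number of traces of size two is at most $c|Y|/(2t)$. For the order, repeatedly remove an element with fewest neighbors.

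(ii) Apply (i) to the system of these traces. Each trace consists of its first element and some later neighbors of that element. A shattered set of size $m$ satisfies $\binom m2\le cm$, so the VC dimension is at most $2c+1$. By the Sauer--Shelah lemma, each element is first in at most $(8ct+1)^{2c+1}$ traces.

(iii) Sample each $z\in Y$ with probability $q(z)$. Since $1-q(z)\ge4^{-q(z)}$, the set $\{x,y,z\}$ is a trace on the sample with probability at least $q(x)q(y)q(z)/4$. A set arises from at most six triples. Now apply (ii) to the sample, with $t=3$.
\end{proof}

We also need quasi-uniform nets, due to Varadarajan \cite{V10} and, in this form, to Chan, Grant, K\"onemann and Sharpe.

\begin{theorem}[\cite{CGKS12}]\label{thm:net}
Suppose that every subset $Y$ of the ground set has at most $|Y|(2t)^{c'}$ nonempty traces of size at most $t$, for all $t\ge1$. Then for every $j>0$ there is a random subset of the ground set that always meets every set of size at least $j$, and that contains each element with probability $O(1/j)$. The constant depends only on $c'$.
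\end{theorem}

\subsection{Removing the elements of high degree}

Put $\kappa=4ck$, and let $\Delta\ge8\kappa$ be a parameter. We define sets $V=T_0\supseteq T_1\supseteq\cdots$ as follows. Initially $T_s$ consists of the elements of $T_{s-1}$ with more than $\Delta$ neighbors in $T_{s-1}$. There are at most $2\kappa|T_{s-1}|/\Delta$ of them. Then, while some other element of $T_{s-1}$ has more than $2\kappa$ neighbors in $T_s$, we add it to $T_s$. By Lemma~\ref{lem:basic}(i), this at most doubles the size. Write $V_s=T_{s-1}\setminus T_s$ and $Y_s=V\setminus T_s$. We have:
\begin{enumerate}
\item[(a)] $|T_s|\le(4\kappa/\Delta)^s\,n$;
\item[(b)] each element of $V_s$ has at most $\Delta$ neighbors in $T_{s-1}$;
\item[(c)] each element of $Y_s$ has at most $2\kappa$ neighbors in $T_s$.
\end{enumerate}

The next lemma lets us stop this process once $T_s$ is smaller than $n$ by a fixed power of $k$. Its two-step neighborhoods are borrowed from the semi-kernel argument of Chv\'atal and Lov\'asz \cite{CL74}.

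\begin{lemma}\label{lem:keys}
For every $T\subseteq V$ there are at most $|T|k^{O(1)}$ subsets of $T$, called \emph{keys}, each of size at most $\kappa$, and at most $|T|k^{O(1)}$ \emph{bad} elements of $V\setminus T$, with the following property. For each $p\in V\setminus T$ that is not bad, there are at most $2c$ keys such that every nonempty trace on $T$ of a set containing $p$ lies in one of them.
\end{lemma}

\begin{proof}
Let $r=2c$. Call $p\in V\setminus T$ bad if it lies in sets $e_1,\dots,e_r$ for which there are elements $z_i\in e_i\cap T$ with $z_i\notin e_j$ for all $j\ne i$.

By Lemma~\ref{lem:basic}(i), a fraction at least $1/(2\kappa+1)$ of the bad elements form a set $I$ with no two neighbors. Sample each element of $T$ with probability $1/(2rk)$. Say that $p\in I$ succeeds if the sample meets $e_1\cup\dots\cup e_r$ exactly in $\{z_1,\dots,z_r\}$. This has probability at least $(2rk)^{-r}/2$. Suppose that $m$ elements succeed. On the set formed by these elements and the sample, each pair $\{p,z_i\}$ is a trace. Thus $rm\le c(m+|T|)$, that is, $m\le|T|$. It follows that $|I|\le2(2rk)^r|T|$, which bounds the number of bad elements.

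Order $T$ so that each element has at most $2\kappa$ later neighbors. Let $\Gamma(z)$ consist of $z$ and its later neighbors in $T$, and let $\Gamma^2(z)=\bigcup_{y\in\Gamma(z)}\Gamma(y)$. A key is a union of fewer than $r$ traces on $T$ that all lie in a single set $\Gamma^2(z)$. It has size at most $rk\le\kappa$. Since $|\Gamma^2(z)|=O(k^2)$, Lemma~\ref{lem:basic}(ii) bounds the number of keys.

Suppose that $p$ is not bad. We divide the nonempty traces on $T$ of the sets containing $p$ into classes. In step $j$, choose a remaining trace $Z_j$ whose first element $z_j$ is earliest. All remaining traces contained in $\Gamma^2(z_j)$ form the $j$th class. This class includes $Z_j$, because $Z_j\subseteq\Gamma(z_j)$.

For $i<j$ we have $Z_j\not\subseteq\Gamma^2(z_i)$, so $z_j\notin\Gamma(z_i)$. Hence $z_j\notin Z_i$. Also $z_i$ strictly precedes $z_j$, so $z_i\notin Z_j$. Since $p$ is not bad, there are fewer than $r$ classes. Within a class, take a minimal subfamily with the same union. Each of its members has an element that lies in no other member, so it too has fewer than $r$ members. The union of the class is therefore a key.
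\end{proof}

Fix a constant $a\ge1$ large enough that $|T|\le n/k^a$ implies the following: the numbers of keys, of bad elements, and of nonempty sets contained in $T$ are all $O(n/k^2)$. This is possible by Lemmas~\ref{lem:keys} and~\ref{lem:basic}(ii). Let $\lambda\ge1$ be the least integer with $(4\kappa/\Delta)^\lambda\le k^{-a}$, and put $T=T_\lambda$.

\subsection{Clustering the sets}

For each \emph{stage} $s\in[\lambda]$ we cluster the sets $e$ that meet $Y_s$. The \emph{scale} of $e$ at this stage is the power of two $j$ with $j/2<|e\cap Y_s|\le j$. Its \emph{type} is \emph{new} if more than half of $e\cap Y_s$ lies in $V_s$, and \emph{old} otherwise.

For each stage, scale and type, we independently draw a net from Theorem~\ref{thm:net}, with threshold $j/4$. For the new type we use the traces on $V_s$, and for the old type we use the traces on $Y_{s-1}$. Each set $e$ contains an element of the corresponding net, and we choose one as its \emph{pivot}. The sets with the same scale, type and pivot form a \emph{star} of stage $s$. The union of their traces on $Y_s$ is the \emph{body} of the star. A star is \emph{heavy} if its body has more than $\Delta+1$ elements, and \emph{light} otherwise. By (b), all stars of stage $1$ are light.

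Assign each set that belongs to a heavy star to its heavy star of earliest stage. Consider a heavy star of stage $s$ with pivot $p$, and a set $e$ assigned to it.
\begin{itemize}
\item If the type is new, the \emph{common part} of the star consists of $p$ and its neighbors in $T_{s-1}$, and the \emph{remainder} of $e$ is $e\cap Y_{s-1}$.
\item If the type is old, the common part consists of the neighbors of $p$ in $T_s$, and the remainder of $e$ is $e\cap Y_s$.
\end{itemize}
In both cases, $e$ lies in the union of its remainder and the common part. The common part has at most $\Delta+1$ elements, by (b) and (c).

If the remainder is nonempty, then $e$ meets $Y_{s-1}$, and so it belongs to a light star of stage $s-1$. Group these sets of the heavy star according to that light star. The union of the remainders in one group is a \emph{piece}. A piece lies in the union of a light body and the neighbors in $T_{s-1}$ of its pivot. By (c), its size is at most $\Delta+1+2\kappa\le2\Delta$.

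\begin{lemma}\label{lem:stars}
At each stage, the expected total size of the bodies is $O(n\log k)$, and that of the pieces is $O(n\log^2k)$.
\end{lemma}

\begin{proof}
Fix a stage $s$, a scale $j$ and a type. By Lemma~\ref{lem:basic}(i), there are $O(nj)$ pairs $(u,p)$, possibly with $u=p$, that lie in a trace on $Y_s$ of size at most $j$. The total size of the bodies is at most the number of these pairs with $p$ in the net. Its expectation is $O(n)$, and there are $O(\log k)$ scales and types.

For the pieces, fix also the scale $j'\le j$ and the type at stage $s-1$. Call $(u,p',p)$ a \emph{candidate} if it lies in $e\cap Y_s$ for a set $e$ with these parameters, with $p'\in Y_{s-1}$, and with $u\in Y_{s-1}$ if the type at stage $s$ is new. The candidates do not depend on the nets. The total size of the pieces is at most the number of candidates for which $p'$ and $p$ belong to the corresponding nets of stages $s-1$ and $s$.

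Let $q=1/(2j')$ on $Y_{s-1}$ and $q=1/(2j)$ on $V_s$. Then $q(e\cap Y_s)\le1$ for the sets in question, and $q(Y_s)\le n/j'$. Every candidate satisfies $q(u)q(p')q(p)\ge1/(16j'^2j)$; for the old type this uses $j\le2j'$. By Lemma~\ref{lem:basic}(iii), there are $O(njj')$ candidates. The two nets are independent, so each candidate is counted with probability $O(1/(jj'))$. Summing over the $O(\log^2k)$ choices of parameters proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $c$ there is a constant $C$ with the following property. In a $c$-sparse set system on $n$ elements, for $k\ge2$, the sets of size at most $k$ have a family of
\begin{enumerate}
\item[(i)] $O((n/K)\log^3k)$ containers of size at most $K$, if $Ck\le K\le n$;
\item[(ii)] $O((n/K)\log k)$ containers of size at most $K$, if $k^C\le K\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following \emph{packing} step. Given a set $Q$ of size at most $\Delta+1$ and a list of sets of size at most $2\Delta$, split the list into batches, closing a batch as soon as its sizes sum to at least $\Delta$. For each batch, including the last and possibly empty one, output the union of the batch with $Q$. The resulting containers have size at most $5\Delta$. Their total size is $O(|Q|+\Sigma)$, where $\Sigma$ is the total size of the list.

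For each heavy star, pack its pieces with its common part. This covers all sets assigned to the star. The common part is smaller than the body, so by Lemma~\ref{lem:stars} the expected total size over the stages $2,\dots,\lambda$ is $O((\lambda-1)n\log^2k)$.

Every other set lies in $T$ or belongs to a light star of stage $\lambda$. The sets inside $T$ serve as their own containers, at total size $O(n)$.

For a light star of stage $\lambda$ with a bad pivot, output its body together with the at most $2\kappa$ neighbors of the pivot in $T$. An element is the pivot of $O(\log k)$ stars of this stage, so these neighbors add $O(n)$ to the total size of the bodies.

For the other light stars of stage $\lambda$, output the body, and put it on the list of each of the at most $2c$ keys that Lemma~\ref{lem:keys} gives for its pivot. Then pack each list with its key. This covers all remaining sets. The keys have total size $O(n)$, and the bodies and lists have expected total size $O(n\log k)$.

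For some choice of the nets, we thus have containers of size at most $5\Delta$ and of total size
\[
O\bigl(n\log k+(\lambda-1)\,n\log^2k\bigr).
\]
For (i), take $\Delta=8\kappa$, so that $\lambda=O(\log k)$. For (ii), take $\Delta=4\kappa k^a$, so that $\lambda=1$. In both cases $5\Delta\le K$ if $C$ is large enough. Finally, merge two containers as long as both have size at most $K/2$. The number of containers left is at most one plus $2/K$ times the total size.
\end{proof}

\section{Applications}

Combining Theorem~\ref{thm:upper} with Lemma~\ref{lem:sparse} and Observation~\ref{obs:cont} gives a cutting theorem with unrestricted cells and no decomposition assumption.

\begin{corollary}\label{cor:poly}
Let $\F$ be a family of $n$ convex polytopes in general position in $\R^d$, such that the union of any $m$ of them has at most $c_0m$ vertices, and let $k\ge2$. Then $\F$ has a $(k,K)$-cutting with $O((n/K)\log^3k)$ cells if $Ck\le K\le n$, and one with $O((n/K)\log k)$ cells if $k^C\le K\le n$. The constants depend only on $c_0$ and $d$.
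\end{corollary}

The multi-cover algorithm of \cite{CCH12} works with weighted shapes of total weight $W$. It clusters the points into cells that are each crossed by shapes of total weight at most $1/4$. Here we say that a shape \emph{crosses} a cell if it contains some but not all of its points. For well-behaved shapes of linear union complexity, $O(W)$ such cells cover the points of weighted depth at most $1$. This bound fails without the decomposition assumption.

\begin{corollary}
For arbitrarily large $W$, there is a family of equally weighted parallelepipeds in $\R^3$, with linear union complexity and total weight $W$, such that covering the points of weighted depth at most $1$ by cells, each crossed by weight at most $1/4$, requires $\Omega(W\log W/(\log\log W)^2)$ cells.
\end{corollary}

\begin{proof}
Take the family of Theorem~\ref{thm:lower} with $K=2k$, and give each shape weight $1/k$, so that $W=n/k$. A cell containing a point of weighted depth at most $1$ meets at most $k+k/4\le K$ shapes. Hence $\Omega(W\log k/\log\log k)$ cells are needed. Since $n=(2N^{13})^N$ with $N=\Theta(\log k)$, we have $\log W=\Theta(\log k\log\log k)$, and the bound follows.
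\end{proof}

By Lemmas~\ref{lem:sparse} and~\ref{lem:basic}(ii) and Theorem~\ref{thm:net}, the same families have dual $\varepsilon$-nets of size $O(1/\varepsilon)$, as do all their subfamilies. Optimal nets therefore do not imply optimal shallow cuttings.

\section{Conclusions}

Linear union complexity does not guarantee shallow cuttings of linear size, even for parallelepipeds and with cells of arbitrary form. For convex polytopes in general position, it does guarantee them up to a factor polylogarithmic in the depth. We have determined this factor up to $O(\log\log k)$ when $K$ is a large fixed power of $k$. Does the bound $O((n/K)\log k)$ also hold for $K=O(k)$?

In our example, the set of shapes at a collision is the union of two members of a laminar family. It remains open how many containers are needed if each set may be covered by a constant number of them. Our parallelepipeds are also long and thin, and they use many directions. We do not know whether a superlinear lower bound holds for families of axis-parallel boxes, or of fat convex bodies, with linear union complexity.

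\begin{thebibliography}{BKMS21}\small

\bibitem[AC09]{AC09}
P.~Afshani and T.~M. Chan. Optimal halfspace range reporting in three dimensions. In \emph{Proc. SODA}, 2009.

\bibitem[AES99]{AES99}
P.~K. Agarwal, A.~Efrat, and M.~Sharir. Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications. \emph{SIAM J. Comput.}, 29, 1999.

\bibitem[AGHR02]{AGHR02}
N.~Alon, J.~Grytczuk, M.~Ha{\l}uszczak, and O.~Riordan. Nonrepetitive colorings of graphs. \emph{Random Structures Algorithms}, 21, 2002.

\bibitem[AKP21]{AKP21}
E.~Ackerman, B.~Keszegh, and D.~P\'alv\"olgyi. Coloring Delaunay-edges and their generalizations. \emph{Comput. Geom.}, 96, 2021.

\bibitem[AL02]{AL02}
A.~Amit and N.~Linial. Random graph coverings I: General theory and graph connectivity. \emph{Combinatorica}, 22, 2002.

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

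\bibitem[ASS21]{ASS21}
P.~K. Agarwal, M.~Sharir, and A.~Steiger. Decomposing the complement of the union of cubes in three dimensions. In \emph{Proc. SODA}, 2021.

\bibitem[BKMS21]{BKMS21}
M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \emph{Proc. COLT}, 2021.

\bibitem[BP12]{BP12}
N.~Bansal and K.~Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In \emph{Proc. ESA}, 2012.

\bibitem[CCH12]{CCH12}
C.~Chekuri, K.~L. Clarkson, and S.~Har-Peled. On the set multicover problem in geometric settings. \emph{ACM Trans. Algorithms}, 9(1), 2012. Numbering follows arXiv:0909.0537.

\bibitem[CGKS12]{CGKS12}
T.~M. Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In \emph{Proc. SODA}, 2012.

\bibitem[CH23]{CH23}
T.~M. Chan and S.~Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. In \emph{Proc. SODA}, 2023. arXiv:2112.14829.

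\bibitem[Cha84]{C84}
B.~Chazelle. Convex partitions of polyhedra: A lower bound and worst-case optimal algorithm. \emph{SIAM J. Comput.}, 13, 1984.

\bibitem[CL74]{CL74}
V.~Chv\'atal and L.~Lov\'asz. Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, 1974.

\bibitem[CS89]{CS89}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem[DGJM19]{DGJM19}
K.~Dutta, A.~Ghosh, B.~Jartoux, and N.~H. Mustafa. Shallow packings, semialgebraic set systems, Macbeath regions, and polynomial partitioning. \emph{Discrete Comput. Geom.}, 61, 2019.

\bibitem[DGM22]{DGM22}
K.~Dutta, A.~Ghosh, and S.~Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In \emph{Proc. ITCS}, 2022.

\bibitem[Mat92]{M92}
J.~Matou\v{s}ek. Reporting points in halfspaces. \emph{Comput. Geom.}, 2, 1992.

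\bibitem[Mus16]{M16}
N.~H. Mustafa. A simple proof of the shallow packing lemma. \emph{Discrete Comput. Geom.}, 55, 2016.

\bibitem[MW12]{MW12}
W.~Mulzer and D.~Werner. A lower bound for shallow partitions. arXiv:1201.2267, 2012.

\bibitem[PRS95]{PRS95}
L.~Pyber, V.~R\"odl, and E.~Szemer\'edi. Dense graphs without 3-regular subgraphs. \emph{J. Combin. Theory Ser. B}, 63, 1995.

\bibitem[Var10]{V10}
K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In \emph{Proc. STOC}, 2010.

\end{thebibliography}

\end{document}
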